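# A short proof of the generalization bound for totally robust Bayesian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression with mismeasured covariates calls for guarantees that survive misspecification of both the regression model and the error law. Chen, Dellaporta, Berrett and Damoulas (2025) gave such a guarantee for an estimator that fits the model to averaged Dirichlet process draws in maximum mean discrepancy. We prove their generalization bound, with the same constants and no additional assumptions, from the second moments of a four-cell Dirichlet vector and the Schur product theorem. The proof is self-contained and needs no stick-breaking series or tensor-product operators. It gives their consistency theorem by Markov's inequality and also shortens the proof of their pseudo-sampling bound.

*Keywords:* Bayesian nonparametric learning; Dirichlet process; maximum mean discrepancy; measurement error.

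## 1 Introduction

### 1.1 Background and motivation

A regression fit can be misled by noise in the covariates, by a wrong model for that noise, and by a wrong model for the response. Chen et al. (2025) treat these problems together within Bayesian nonparametric learning (NPL; Lyddon et al., 2018). They impute the latent covariates, update one Dirichlet process (DP) per observation, and minimize a maximum mean discrepancy (MMD). Their main result, Theorem 1, bounds the excess risk by a fluctuation term, a prior term and an imputation term. Three strands of earlier work bear on its proof.

*Minimum distance estimation* reduces excess risk to the error in the estimated data distribution. Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022) use this standard reduction for the MMD. So do Chen et al., and we keep it.

*Fluctuations of the DP* must then be bounded. Dellaporta et al. (2022) use moments of Dirichlet weights to handle a finite approximation of one DP. For averages of exact DPs, both Dellaporta and Damoulas (2023) and Chen et al. expand the stick-breaking series of Sethuraman (1994), and this calculation takes up most of the latter's proof. However, the second moments of a DP go back to Ferguson (1973), and Catalano et al. (2025, Proposition 1 and Theorem 7) express the kernel variance of a random measure through the law of two draws from it. We take that viewpoint and derive the required formula from the definition of the DP.

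*Changing the covariate law* changes the fitted joint law as well. Chen et al. control this by citing Lemma 2 of Alquier and Gerber (2024), who work with conditional mean operators and tensor products of reproducing kernel Hilbert spaces (RKHSs). We prove the inequality directly by comparing two scalar kernels, in the manner of Aronszajn (1950).

### 1.2 Problem setting

We observe an i.i.d. sample $\mathcal D=\{(W_i,Y_i)\}_{i=1}^n$ from $P^0_{WY}$. The response is $Y=g^0(X)+E\in\mathcal Y\subseteq\mathbb R$, where the covariate $X\in\mathcal X\subseteq\mathbb R^d$ is latent. The measurement error (ME) $N$ is of one of two types:

$$\text{Classical: } W=X+N,\quad N\perp X;\qquad\qquad \text{Berkson: } X=W+N,\quad N\perp W.$$

In both cases $E$ is independent of $(X,N)$. The true laws of $(X,Y)$ and $X$ are $P^0_{XY}$ and $P^0_X$.

A working regression function $g(\cdot,\theta)$, $\theta\in\Theta\subseteq\mathbb R^p$, and a working noise law define a conditional law $K_\theta(x,\mathrm dy)$ of the response, which Chen et al. write as $\mathbb P_{g(x,\theta)}$. No part of the working model is assumed correct.

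### 1.3 Main contributions

We give a complete short proof of Theorem 1 of Chen et al., whose own proof is the only other one we know. The theorem is theirs and our tools are classical; the contribution is the simpler argument. We regard the squared MMD as the integral of a kernel against a product measure. Both estimates behind the theorem then reduce to finite-dimensional facts. The argument also allows an arbitrary target distribution, so consistency needs no second analysis. Table 1 lists what is replaced.

| Step | Chen et al. (2025) | This paper |
|---|---|---|
| DP fluctuation | Stick-breaking series, its three-term expansion, and moment identities for its weights | Second moments on four cells |
| Change of covariate law | Operator lemma cited from Alquier and Gerber (2024) | Proved by one Schur product |
| Consistency | Separate uniform approximation, using the martingale inequality of Pinelis (1994) | Markov's inequality applied to the risk bound |

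*Table 1: Ingredients of the two proofs.*

## 2 Methodology

### 2.1 MMD target

Throughout, a *kernel* is a bounded, jointly measurable, symmetric, positive semidefinite function. For a kernel $h$ and finite signed measures $\nu,\nu'$, put

$$\langle\nu,\nu'\rangle_h=\iint h(z,z')\,\nu(\mathrm dz)\,\nu'(\mathrm dz').$$

Every $f$ in the RKHS of $h$ is measurable and satisfies $|f|\le(\sup h)^{1/2}\|f\|$. Hence the functional $f\mapsto\int f\,\mathrm d\nu$ has a Riesz representer $\mu_\nu$, the mean embedding (Gretton et al., 2012). Taking $f=h(z,\cdot)$ and then $f=\mu_{\nu'}$ gives $\langle\mu_\nu,\mu_{\nu'}\rangle=\langle\nu,\nu'\rangle_h$. In particular,

$$\|\nu\|_h^2:=\langle\nu,\nu\rangle_h\ge0. \tag{1}$$

Thus $\|\cdot\|_h$ is a seminorm, and $\mathrm{MMD}_h(P,P')=\|P-P'\|_h$.

Fix kernels $k_X$ on $\mathcal X$ and $k_Y$ on $\mathcal Y$, and let $k((x,y),(x',y'))=k_X(x,x')k_Y(y,y')$. A *pair* $P=(P_{XY},P_X)$ consists of probability measures on $\mathcal X\times\mathcal Y$ and on $\mathcal X$; the second need not be a marginal of the first. Writing $\nu K_\theta$ for the measure $\nu(\mathrm dx)K_\theta(x,\mathrm dy)$, define the loss

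$$L_P(\theta)=\|P_{XY}-P_XK_\theta\|_k .$$

The risk is $L_{P^0}$, where $P^0=(P^0_{XY},P^0_X)$.

### 2.2 DP-based Bayesian NPL framework

We recall the estimator of Chen et al. Fix $c\ge0$ and an integer $m\ge1$. Observation $i$ has prior centring measures $Q_{XY,i}$ and $Q_{X,i}$, which may depend on the data, and pseudo-samples $\tilde X_{i1},\dots,\tilde X_{im}$ of its latent covariate. Let $S$ collect all pseudo-samples. Given $(\mathcal D,S)$, draw independently over $i$

$$P_{XY,i}\sim\mathrm{DP}\Big(c+m,\ \frac{cQ_{XY,i}+\sum_j\delta_{(\tilde X_{ij},Y_i)}}{c+m}\Big),\qquad P_{X,i}\sim\mathrm{DP}\Big(c+m,\ \frac{cQ_{X,i}+\sum_j\delta_{\tilde X_{ij}}}{c+m}\Big).$$

Here $P\sim\mathrm{DP}(\alpha,F)$ means that $(P(C_r))_r\sim\mathrm{Dir}((\alpha F(C_r))_r)$ for each finite measurable partition $(C_r)$. Form the pairs

$$P^{\rm DP}=\frac1n\sum_i(P_{XY,i},P_{X,i}),\qquad P^{\rm prior}=\frac1n\sum_i(Q_{XY,i},Q_{X,i}),$$

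$$P^{\rm pseudo}=\frac1{nm}\sum_{i,j}\big(\delta_{(\tilde X_{ij},Y_i)},\delta_{\tilde X_{ij}}\big),\qquad P^{\rm base}=\frac{cP^{\rm prior}+mP^{\rm pseudo}}{c+m}.$$

The last pair is the average of the DP base measures. The estimator is

$$\hat\theta_n\in\arg\min_{\theta\in\Theta}L_{P^{\rm DP}}(\theta).$$

As in Chen et al., a measurable minimizer is taken to exist.

## 3 Theoretical assessments

### 3.1 Notations and assumptions

The expectation $\mathbb E$ is over the data, the pseudo-samples and the DP draws. Theorems are numbered as in Chen et al. and proved in Appendix A. We use their two standing assumptions, except that the kernels need not be characteristic.

**G1.** $k_X$ and $k_Y$ are kernels with suprema $\kappa_X$ and $\kappa_Y$. Set $\kappa=\kappa_X\kappa_Y$.

**G2.** There is $\Lambda<\infty$ such that, for every $\theta$, some linear operator $\mathcal C_\theta$ from the RKHS of $k_X$ to that of $k_Y$ satisfies $\|\mathcal C_\theta\|_{\rm op}\le\Lambda$ and $\mathcal C_\theta k_X(x,\cdot)=\mu_{K_\theta(x,\cdot)}$ for all $x$.

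With $k_X^2(x,x')=k_X(x,x')^2$, define the discrepancy between two pairs by

$$\Delta(P,R)=\mathrm{MMD}_k(P_{XY},R_{XY})+\Lambda\,\mathrm{MMD}_{k_X^2}(P_X,R_X).$$

This is a seminorm of $P-R$, so it obeys the triangle inequality and is convex in each argument.

### 3.2 Generalization bound: both settings

**Theorem 1 (Generalization error bound).** *Under G1–G2,*

$$
\begin{aligned}
&\mathbb E\,\mathrm{MMD}_k\big(P^0_{XY},P^0_XK_{\hat\theta_n}\big)-\inf_{\theta\in\Theta}\mathrm{MMD}_k\big(P^0_{XY},P^0_XK_\theta\big)\\
&\qquad\le\frac{2(\sqrt\kappa+\kappa_X\Lambda)}{\sqrt{n(c+m+1)}}+\frac{2c}{c+m}\,\mathbb E\,\Delta(P^0,P^{\rm prior})+\frac{2m}{c+m}\,\mathbb E\,\Delta(P^0,P^{\rm pseudo}).
\end{aligned}
$$

On expanding $\Delta$, this is term for term the bound of Chen et al.

**Remark 1.** The proof places no condition on the ME mechanism or on the law of $S$. It therefore includes the variant without pseudo-sampling, in which $m=1$ and $\tilde X_{i1}=W_i$. It also allows any dependence between $P_{XY,i}$ and $P_{X,i}$.

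### 3.3 Pseudo-sampling bounds: classical and Berkson ME

This subsection is not needed for Theorems 1 and 3. Let $p_0$ and $p_\theta$ be the true and working laws of $(X,W,Y)$. Let $p^\theta_{WY}$ be the law of $(W,Y)$ under $p_\theta$, and $\Pi_\theta(\mathrm dx\mid w,y)$ the corresponding conditional law of $X$. Write $\Pi_n$ for the posterior of $\theta$. Given $\mathcal D$, Chen et al. draw independent pseudo-samples

$$\tilde X_{ij}\sim\int\Pi_\theta(\cdot\mid W_i,Y_i)\,\Pi_n(\mathrm d\theta).$$

Let $\theta^*$ minimize $\mathrm{KL}(P^0_{WY}\Vert p^\theta_{WY})$, and put $\mathrm{KL}_*=\mathrm{KL}(p_0\Vert p_{\theta^*})$. By the chain rule this is their total misspecification $\mathrm{KL}_X+\mathrm{KL}_N+\mathrm{KL}_E$, the sum of the divergences for the covariate law, the ME law and the conditional response law. The first summand is absent under Berkson ME.

**A1.** $\mathbb E\,\Pi_n(\|\theta-\theta^*\|>t_n)\to0$ whenever $\sqrt n\,t_n\to\infty$.

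**A2.** There are $\rho>0$ and a function $\ell\ge0$ with $\mathbb E\,\ell(W,Y)<\infty$ such that, for $\|\theta-\theta^*\|\le\rho$,

$$\|\Pi_\theta(\cdot\mid w,y)-\Pi_{\theta^*}(\cdot\mid w,y)\|_{k_X}\le\ell(w,y)\,\|\theta-\theta^*\|.$$

Both follow from the assumptions with the same labels in Chen et al. In particular, they assume the hypotheses of Kleijn and van der Vaart (2012, Theorem 3.1), and our A1 is its conclusion.

**Theorem 2.** *Assume G1 and A1–A2, under either ME mechanism. For each positive sequence $M_n\to\infty$ there are $r_n\in[0,2]$ with $r_n\to0$ such that, for all $n,m\ge1$,*

$$\mathbb E\,\mathrm{MMD}_k(P^{\rm pseudo}_{XY},P^0_{XY})\le\frac{2\sqrt\kappa}{\sqrt n}+\frac{M_n}{\sqrt n}+2\sqrt\kappa\sqrt{1-e^{-\mathrm{KL}_*}}+\sqrt\kappa\,r_n .$$

**Remark 2.** (a) Chen et al. have $4$ in place of the first $2$, and state that $r_n\le1$ for every $n$. We obtain $r_n\le1$ only for large $n$. This small correction is necessary, as the example in Appendix A.2 shows.

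(b) If A2 holds with $k_X^2$ in place of $k_X$, the theorem applied to the kernels $k_X^2$ and $k_Y\equiv1$ also bounds $\mathbb E\,\mathrm{MMD}_{k_X^2}(P^{\rm pseudo}_X,P^0_X)$, with $\kappa_X$ replacing $\sqrt\kappa$. We do not claim this marginal bound under A2 for $k_X$ alone.

### 3.4 Consistency

Here $c$ and $m$ may vary with $n$.

**Theorem 3.** *Assume G1–G2. Suppose that, for a fixed pair $P^\infty$, both $\mathrm{MMD}_k(P^{\rm base}_{XY},P^\infty_{XY})$ and $\mathrm{MMD}_{k_X^2}(P^{\rm base}_X,P^\infty_X)$ tend to zero in probability. If $\Theta$ is compact and $L_{P^\infty}$ is continuous with a unique minimizer $\theta^\dagger$, then $\hat\theta_n\to\theta^\dagger$ in probability.*

## 4 Discussion

The proof shows how little of the construction the generalization bound uses. The DP enters only through its mean and the identity (2) below, so any random measures with the same first two moments give the same guarantee. The regression model enters only through the positive semidefiniteness of one kernel, and the ME mechanism affects only the two discrepancy terms. Questions such as the limit distribution of $\hat\theta_n$ need finer information and are not addressed here.

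## Supplementary Material

Appendix A.1 contains the whole proof of the main theorem. Appendices A.2 and A.3 reuse its steps for the other two results.

## A Proofs

### A.1 Proof of Theorem 1

We need one probabilistic lemma and one deterministic lemma.

**Lemma 1 (Averages of random measures).** *Let $h\le B$ be a kernel. Let $P_1,\dots,P_n$ be independent random probability measures with means $F_1,\dots,F_n$, and let bars denote averages over $i$. Then $\mathbb E\|\bar P-\bar F\|_h^2\le B/n$. If $P_i\sim\mathrm{DP}(\alpha,F_i)$ for every $i$, then*

$$\mathbb E\|\bar P-\bar F\|_h^2\le\frac{B}{n(\alpha+1)}.$$

*Proof.* The measures $P_i-F_i$ are independent and centred, so cross terms have mean zero and

$$\mathbb E\|\bar P-\bar F\|_h^2=\frac1{n^2}\sum_i\big(\mathbb E\|P_i\|_h^2-\|F_i\|_h^2\big).$$

Each summand is at most $B$, which proves the first claim.

If $P\sim\mathrm{DP}(\alpha,F)$, then $\mathbb E\,P(A)=F(A)$ and

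$$\mathbb E\big[P(A)P(A')\big]=\frac{\alpha F(A)F(A')+F(A\cap A')}{\alpha+1}. \tag{2}$$

For equal or disjoint sets, (2) is the formula for the second moments of a Dirichlet vector. Both sides are additive in $A$ and in $A'$, so the general case follows by splitting into the four cells that $A$ and $A'$ generate.

Rectangles determine a probability measure on the product space. Hence (2) identifies $\mathbb E[P\otimes P]$ as a mixture of $F\otimes F$ and the image of $F$ on the diagonal. Integrating $h$ gives

$$\mathbb E\|P\|_h^2=\frac{\alpha\|F\|_h^2+\int h(z,z)\,F(\mathrm dz)}{\alpha+1}\le\|F\|_h^2+\frac B{\alpha+1},$$

so each summand above is at most $B/(\alpha+1)$. ∎

**Lemma 2 (Stability of minimizers).** *Assume G1–G2, and let $P$ and $R$ be pairs. If $\hat\theta$ minimizes $L_P$, then $L_R(\hat\theta)-\inf_\Theta L_R\le2\Delta(P,R)$.*

*Proof.* Let $h_\theta(x,x')=\langle K_\theta(x,\cdot),K_\theta(x',\cdot)\rangle_{k_Y}$, which is bounded and measurable. For finitely many points $x_r$ and real numbers $a_r$, G2 gives

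$$\sum_{r,s}a_ra_s\,h_\theta(x_r,x_s)=\Big\|\mathcal C_\theta\sum_ra_rk_X(x_r,\cdot)\Big\|^2\le\Lambda^2\sum_{r,s}a_ra_s\,k_X(x_r,x_s).$$

Thus $\Lambda^2k_X-h_\theta$ is a kernel. The entrywise product of positive semidefinite matrices is positive semidefinite (Schur, 1911), so $\Lambda^2k_X^2-k_Xh_\theta$ is a kernel too. Integrating out the responses and applying (1) to this kernel, we get, for every finite signed measure $\nu$ on $\mathcal X$,

$$\|\nu K_\theta\|_k^2=\iint k_Xh_\theta\,\mathrm d\nu\,\mathrm d\nu\le\Lambda^2\|\nu\|_{k_X^2}^2 .$$

Taking $\nu=P_X-R_X$ shows that, for every $\theta$,

$$|L_P(\theta)-L_R(\theta)|\le\|P_{XY}-R_{XY}\|_k+\|(P_X-R_X)K_\theta\|_k\le\Delta(P,R).$$

Therefore $L_R(\hat\theta)\le L_P(\hat\theta)+\Delta(P,R)=\inf_\Theta L_P+\Delta(P,R)\le\inf_\Theta L_R+2\Delta(P,R)$. ∎

*Proof of Theorem 1.* Condition on $(\mathcal D,S)$ and apply Lemma 1 with $\alpha=c+m$, once for $k\le\kappa$ and once for $k_X^2\le\kappa_X^2$. By Jensen's inequality,

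$$\mathbb E\,\Delta(P^{\rm DP},P^{\rm base})\le\varepsilon_n:=\frac{\sqrt\kappa+\kappa_X\Lambda}{\sqrt{n(c+m+1)}}.$$

For any fixed pair $R$, Lemma 2 with $P=P^{\rm DP}$ and the triangle inequality now give

$$\mathbb E\,L_R(\hat\theta_n)-\inf_\Theta L_R\le2\varepsilon_n+2\,\mathbb E\,\Delta(R,P^{\rm base}). \tag{3}$$

Take $R=P^0$. By convexity,

$$\Delta(P^0,P^{\rm base})\le\frac c{c+m}\Delta(P^0,P^{\rm prior})+\frac m{c+m}\Delta(P^0,P^{\rm pseudo}),$$

and the theorem follows. ∎

### A.2 Proof of Theorem 2

We keep the intermediate measures and the divergence argument of Chen et al.; Lemma 1 handles both sampling errors. Three facts follow from the double-integral formula for $\|\cdot\|_k^2$, the last by Fubini's theorem and Cauchy–Schwarz:

$$\|\nu\|_k\le\sqrt\kappa\,|\nu|(\mathcal X\times\mathcal Y),\qquad\|\nu\otimes\delta_y\|_k\le\sqrt{\kappa_Y}\,\|\nu\|_{k_X},\qquad\Big\|\int\nu_\theta\,\Pi_n(\mathrm d\theta)\Big\|_k\le\int\|\nu_\theta\|_k\,\Pi_n(\mathrm d\theta). \tag{4}$$

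*Proof of Theorem 2.* Put

$$G_\theta=\frac1n\sum_i\Pi_\theta(\cdot\mid W_i,Y_i)\otimes\delta_{Y_i},\qquad G=\int G_\theta\,\Pi_n(\mathrm d\theta),\qquad G^\infty=\mathbb E\,G_{\theta^*}.$$

We pass from $P^{\rm pseudo}_{XY}$ to $P^0_{XY}$ through $G$, $G_{\theta^*}$ and $G^\infty$.

*Step 1: Sampling errors.* Given $\mathcal D$, the measure $P^{\rm pseudo}_{XY}$ averages $nm$ independent point masses and has mean $G$. The measure $G_{\theta^*}$ averages $n$ i.i.d. random probability measures. The first part of Lemma 1 yields

$$\mathbb E\|P^{\rm pseudo}_{XY}-G\|_k+\mathbb E\|G_{\theta^*}-G^\infty\|_k\le\sqrt{\frac\kappa{nm}}+\sqrt{\frac\kappa n}\le\frac{2\sqrt\kappa}{\sqrt n}.$$

*Step 2: Posterior spread.* Set

$$C=1+\sqrt{\kappa_Y}\,\mathbb E\,\ell(W,Y),\qquad t_n=\min\Big\{\rho,\frac{M_n}{C\sqrt n}\Big\},\qquad r_n=2\,\mathbb E\,\Pi_n(\|\theta-\theta^*\|>t_n).$$

Then $r_n\in[0,2]$, and $r_n\to0$ by A1. By (4) and A2, the distance $\|G_\theta-G_{\theta^*}\|_k$ is at most $\sqrt{\kappa_Y}\,t_n\,n^{-1}\sum_i\ell(W_i,Y_i)$ when $\|\theta-\theta^*\|\le t_n$, and at most $2\sqrt\kappa$ otherwise. Integrating over $\Pi_n$ and then over $\mathcal D$ gives

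$$\mathbb E\|G-G_{\theta^*}\|_k\le\frac{M_n}{\sqrt n}+\sqrt\kappa\,r_n .$$

*Step 3: Misspecification.* Let $q=\Pi_{\theta^*}(\mathrm dx\mid w,y)P^0_{WY}(\mathrm dw,\mathrm dy)$. The $(X,Y)$-marginals of $q$ and $p_0$ are $G^\infty$ and $P^0_{XY}$. The chain rule gives

$$\mathrm{KL}_*=\mathrm{KL}(P^0_{WY}\Vert p^{\theta^*}_{WY})+\mathrm{KL}(p_0\Vert q)\ge\mathrm{KL}(p_0\Vert q).$$

Bretagnolle and Huber (1979) showed that $\mathrm{TV}\le\sqrt{1-e^{-\mathrm{KL}}}$ for any two probability measures, where $\mathrm{TV}$ is half the $L^1$ distance. Together with (4), this gives

$$\|G^\infty-P^0_{XY}\|_k\le2\sqrt\kappa\,\mathrm{TV}(p_0,q)\le2\sqrt\kappa\sqrt{1-e^{-\mathrm{KL}_*}}.$$

Adding the three steps proves the theorem. ∎

**Example (why $r_n\le1$ cannot be required for every $n$).** Take classical ME, with $X,N,E$ standard normal under both the truth and the model. Let

$$g^0(x)=1.01x,\qquad g(x,\theta)=x+\theta,\qquad\Theta=[-b,b],\qquad k_X(u,v)=k_Y(u,v)=e^{-(u-v)^2/b}.$$

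Then $\kappa=1$, $\theta^*=0$, $\mathrm{KL}_*=5\times10^{-5}$ and $\Pi_\theta(\cdot\mid w,y)=\mathcal N((w+y-\theta)/3,\,1/3)$. This Gaussian location model satisfies the assumptions for every prior with a continuous positive density. At $n=400$, with $M_{400}=1$ and $r_{400}\le1$, the bound would be below $1.27$, even with the constant $4$.

Hold $n$ and $m$ fixed and let the prior tend weakly to $\delta_b$. The likelihood is continuous and positive, so the posterior also tends to $\delta_b$. The law of $(\mathcal D,S)$ then converges in total variation to one under which the variables $(\tilde X_{ij}+b/3,\,Y_i)$ have a joint law free of $b$.

Now let $b\to\infty$. The kernel tends to $1$ between two pseudo-sample points and between two true draws, and to $0$ between one of each. By bounded convergence the expected MMD tends to $\sqrt2>1.27$. The bound with $r_{400}\le1$ therefore fails for large $b$ and a sufficiently concentrated prior.

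### A.3 Proof of Theorem 3

The variable $\Delta(P^\infty,P^{\rm base})$ is bounded by $2(\sqrt\kappa+\kappa_X\Lambda)$ and tends to zero in probability, so its mean tends to zero. Fix $\eta>0$. By compactness, continuity and uniqueness, there is $\gamma>0$ such that $L_{P^\infty}(\theta)-L_{P^\infty}(\theta^\dagger)\ge\gamma$ whenever $\|\theta-\theta^\dagger\|\ge\eta$. Markov's inequality and (3) with $R=P^\infty$ give

$$\Pr\big(\|\hat\theta_n-\theta^\dagger\|\ge\eta\big)\le\frac{2\varepsilon_n+2\,\mathbb E\,\Delta(P^\infty,P^{\rm base})}{\gamma}\longrightarrow0 .\qquad∎$$
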